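# Adaptive Experimental Design under Finite Variance: A Factor-of-Two Threshold for Efficient Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment estimates the *average treatment effect* (ATE) efficiently by learning the outcome variances while it assigns treatments. The finite-sample analyses that we know of require bounded outcomes, higher moments, or an accurate variance estimator. We show that, within a sharply delimited range, second moments suffice. Consider $N$ candidate policies whose assignment probabilities differ by at most a factor of two. We construct a design and an estimator that satisfy, at all times, the Catoni-type deviation bound of the best candidate, with $\log(2/\delta)$ replaced by $\log(2N/\delta)$. Covariates are arbitrary, and the regression adjustment may be any fixed bounded function.

We then determine the minimax accuracy. Suppose that the benchmark policy takes values in a set $\mathcal W$ and that its efficiency bound is at most a known number $v$. With bounded regression functions, $S$ strata, $T$ subjects, and $1\ll S\ll\log(1/\delta)\ll T$, the minimax error at confidence $1-\delta$ is

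$$(1+\mathrm o(1))\sqrt{\frac{2\Gamma v\log(1/\delta)}{T}},\qquad \Gamma=\sup_{w\in\mathcal W}\sum_a\max\Big\{w_a,\frac{\bar w_a}{2}\Big\},\qquad \bar w_a=\sup_{w\in\mathcal W}w_a .$$

For non-adaptive designs, $\Gamma$ is replaced by $\sum_a\bar w_a$. The upper bounds extend to Hölder classes. In this regime, with two treatments and symmetric clipping, the efficiency bound is attainable up to an allocation ratio of 2:1 and no further.

## 1 Introduction

The number of subjects needed to estimate a treatment effect depends on how treatments are assigned. The best assignment probabilities are proportional to the conditional standard deviations of the outcomes (Neyman, 1934; Hahn et al., 2011). Because these are unknown, an *adaptive experimental design* learns them during the experiment. Kato et al. (2020) showed that such a design asymptotically attains the smallest semiparametric efficiency bound. They also gave a concentration inequality for sequential testing and an asymptotic formula for the required sample size.

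An experimenter would like these conclusions to hold together. That is, she would like a finite-sample guarantee whose leading constant is the efficiency bound, valid for every outcome distribution with that bound. The concentration inequality of Kato et al. (2020) depends on the range of the outcomes and has a larger constant. For a fixed design, the range can be removed by the method of Catoni (2012), which needs only a second moment. For an adaptive design there is a further obstacle. Under a second-moment condition, the variances cannot be estimated with uniform accuracy, because they may come from outcomes too rare to appear in the sample.

This paper shows that the efficiency bound can nevertheless be attained, and identifies when. The main contributions are as follows.

(i) We propose an algorithm that combines $N$ candidate policies lying within a factor of two of each other. It satisfies the Catoni-type bound of the best candidate, uniformly over time, at an additive price of $\log N$ in the confidence term (Theorem 1). One version holds for independent and identically distributed (i.i.d.) subjects with finite variances and a fixed bounded regression adjustment. Another holds for arbitrary fixed sequences of outcomes.

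(ii) For any set of benchmark allocations, we find the exact first-order minimax accuracy over all designs and estimators (Theorems 2 and 3). This result assumes a known upper bound on the efficiency bound, bounded regression functions, a confidence level tending to one, and a slowly growing number of strata. It shows that the factor of two in (i) cannot be increased.

**Organization of this Paper:** Section 2 gives the setting and reviews earlier work. Section 3 presents the algorithm and its concentration inequality. Section 4 applies them to sequential testing, and Section 5 determines the minimum sample size. The proofs are in the appendices.

## 2 Problem Setting

### 2.1 Data Generating Process

There are $K\ge2$ actions. The subject arriving in period $t$ has a covariate $X_t$ in a measurable space $\mathcal X$ and potential outcomes $Y_t(1),\dots,Y_t(K)\in\mathbb R$. The experimenter observes $X_t$, draws an action $A_t$ from $\pi_t(\cdot\mid X_t)$, and observes $Y_t=Y_t(A_t)$. The *policy* $\pi_t$ is determined by the history $\Omega_{t-1}$.

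We consider two frameworks. In the *population framework*, subjects are i.i.d. with a law $P$ under which the outcomes have finite variances, and the target is

$$\theta_0=\sum_{a=1}^K\mathbb E[Y(a)].$$

In the *fixed-sequence framework*, the covariates and potential outcomes are arbitrary and nonrandom.

A *procedure* consists of a design and an estimator, both possibly randomized. It is *non-adaptive* if its assignments do not depend on outcomes.

**Remark 1 (ATE and Policy Values).** The ATE is the case $K=2$ with the sign of the control outcome reversed. The value of an evaluation policy is obtained by multiplying $Y(a)$ by the probability with which that policy selects $a$.

**Notations:** Let $f^*(a,x)$ and $\sigma^2(a,x)$ be the conditional mean and variance of $Y(a)$ given $X=x$, and let $\tau(x)=\sum_af^*(a,x)$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $L=\log(1/\delta)$.

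### 2.2 Semiparametric Efficiency

For a fixed policy $\pi$, the efficiency bound is (Hahn, 1998)

$$V(\pi)=\mathrm{Var}\big(\tau(X)\big)+\mathbb E\Bigg[\sum_a\frac{\sigma^2(a,X)}{\pi(a\mid X)}\Bigg].$$

We also need a version that allows a misspecified regression function $f$. Put $g(x)=\sum_af(a,x)$, and suppose that $B=\sup g-\inf g$ is finite. With $G=g(X)-\mathbb E[g(X)]$ and $D=\tau(X)-g(X)$, define

$$U(\pi,f)=\mathbb E\Bigg[G^2+2|GD|+\sum_a\frac{\big(Y(a)-f(a,X)\big)^2}{\pi(a\mid X)}\Bigg].$$

Then $U(\pi,f^*)=V(\pi)$. For $f=0$, we have $B=0$, and $U(\pi,0)$ is the second moment of the inverse probability weighting (IPW) score.

### 2.3 Existing Guarantee for a Fixed Policy

Suppose that all subjects are assigned by one policy $\pi$. Averaging the IPW scores after applying the influence function of Catoni (2012) at scale $\lambda>0$ gives an estimator with

$$|\hat\theta-\theta_0|\le\frac{\log(2/\delta)}{\lambda T}+\frac{\lambda\,U(\pi,0)}{2}\tag{1}$$

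with probability at least $1-\delta$. At the best $\lambda$, the right side is $\sqrt{2U(\pi,0)\log(2/\delta)/T}$, which has the Gaussian leading constant. Our goal is to obtain (1) for the best policy without knowing which policy that is.

### 2.4 Related Work

**Adaptive Experimental Design:** Asymptotically efficient designs were developed by van der Laan (2008), Hahn et al. (2011), and Kato et al. (2020). Armstrong (2022) showed that other designs cannot improve the limiting variance. Cook et al. (2024) weakened the conditions for asymptotic normality and gave confidence sequences, of which the nonasymptotic ones require bounded outcomes.

**Finite-Sample Analysis:** Zhao (2023) showed that the best non-adaptive allocation between two actions can lose a factor of two in variance, and that adaptation removes this loss under a kurtosis condition. Neopane et al. (2024) obtained logarithmic regret for bounded outcomes. Li et al. (2024) and Li & Simchi-Levi (2026) treated covariates, given convergence rates for the variance estimator. For fixed sequences, Dai et al. (2023) and Chen et al. (2025) assume bounded fourth moments, and Noarov et al. (2025) assume bounded outcomes. Cai & Rafi (2024) showed that plug-in allocation from a small pilot can be worse than balance. Yamin (2026) proposed a safeguard under bounded outcomes or bounded kurtosis.

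These studies control a variance or a mean squared error, and they allow a wider range of probabilities than our Theorem 1. We control deviations and assume nothing beyond second moments. Theorem 3 shows that the narrower range is then unavoidable in general.

**Mean Estimation under Finite Variance:** Wang & Ramdas (2023) made Catoni's bound uniform over time. Lee & Valiant (2021) attained the Gaussian constant for a single mean without knowing the variance. The use of rare large outcomes in lower bounds goes back to Bahadur & Savage (1956); see also Catoni (2012) and Devroye et al. (2016). These works involve no choice of design.

**Other Related Work:** Our weights and potential function follow the pattern of the aggregating algorithm (Vovk, 1990). Protecting a sampling distribution by a floor is known as defensive importance sampling (Hesterberg, 1995). The new ingredient is Lemma 1, which makes aggregation work for unbounded outcomes without any loss in the constants.

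## 3 Efficient ATE Estimation under Finite Variance

Let $\pi^1,\dots,\pi^N$ be candidate policies.

**Assumption 1 (Factor of Two).** For all $j,k,a,x$, we have $0<\pi^j(a\mid x)\le2\pi^k(a\mid x)$.

For two actions, this holds whenever all probabilities lie in $[1/3,2/3]$. For $K$ actions, it holds whenever all probabilities are at least $1/(K+1)$.

### 3.1 Main Algorithm: HARP

For $0<s<2$, define

$$\varphi_s(y)=1+y+\frac{y^2}{2s}\ \ge\ 1-\frac s2>0 .$$

Catoni's bound is based on $\varphi_1$. We use $s$ to reweight the quadratic term, so that its expectation is the one that a candidate policy would have produced. We call the resulting method *Harmonic Aggregation of Randomization Policies* (HARP).

---

**Algorithm 1** HARP

**Parameters:** Candidates $\pi^1,\dots,\pi^N$; scales $\lambda_t>0$ and regression functions $\hat f_{t-1}$, both determined by $\Omega_{t-1}$.

**Initialization:** $M^+_{j,0}=M^-_{j,0}=1$ for all $j$.

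**For** $t=1,2,\dots$:

1. Set
$$\omega^\pm_{j,t}=\frac{1/M^\pm_{j,t-1}}{\sum_k1/M^\pm_{k,t-1}},\qquad \pi_t=\sum_j\frac{\omega^+_{j,t}+\omega^-_{j,t}}{2}\,\pi^j .$$

2. Observe $X_t$, draw $A_t\sim\pi_t(\cdot\mid X_t)$, and observe $Y_t$.

3. Compute
$$R_t=\frac{Y_t-\hat f_{t-1}(A_t,X_t)}{\pi_t(A_t\mid X_t)},\qquad s_{j,t}=\frac{\pi^j(A_t\mid X_t)}{\pi_t(A_t\mid X_t)},\qquad M^\pm_{j,t}=M^\pm_{j,t-1}\,\varphi_{s_{j,t}}(\pm\lambda_tR_t).$$

4. Let $H_t^\pm=N\big/\sum_j(1/M^\pm_{j,t})$, $g_t=\sum_a\hat f_{t-1}(a,X_t)$, and $\Lambda_t=\sum_{i\le t}\lambda_i$. Report
$$\hat\theta_t=\frac1{\Lambda_t}\Bigg(\sum_{i=1}^t\lambda_ig_i+\frac12\log\frac{H_t^+}{H_t^-}\Bigg).$$

---

Each period takes $\mathrm O(NK)$ arithmetic operations. When $\lambda_tR_t$ is small, $\hat\theta_t$ is close to the adaptive augmented IPW estimator of Kato et al. (2020). The weights then favor candidates with small values of $R_t^2/s_{j,t}$, which estimates the second moment of the residual score under $\pi^j$.

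### 3.2 Key Inequality

The analysis rests on the following inequality, which holds for outcomes of every size.

**Lemma 1 (Harmonic Inequality).** *Let $\xi^+$ and $\xi^-$ be random variables with values in $[m,2m]$ for some $m>0$, and suppose that $\mathbb E[\xi^+]+\mathbb E[\xi^-]=2$. Then $\xi^\pm<2$ almost surely and, for every $y\in\mathbb R$,*

$$\mathbb E\Bigg[\frac1{\varphi_{\xi^+}(y)}\Bigg]\ \mathbb E\Bigg[\frac1{\varphi_{\xi^-}(-y)}\Bigg]\le1 .$$

The proof is in Appendix B. Step 1 of HARP is chosen so that the lemma applies to $s_{j,t}$ with $j$ drawn from $\omega^+_{\cdot,t}$ or $\omega^-_{\cdot,t}$. As a result, the algorithm is well defined, and $H_t^+H_t^-\ge1$ on every sample path.

### 3.3 Concentration Inequality of HARP

**Theorem 1 (Oracle Inequality).** *Suppose that Assumption 1 holds, and let $\delta\in(0,1)$.*

*(a) In the fixed-sequence framework, let $\bar\theta_t=\Lambda_t^{-1}\sum_{i\le t}\lambda_i\sum_aY_i(a)$. For each $j$, with probability at least $1-\delta$, for all $t\ge1$ simultaneously,*

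$$|\hat\theta_t-\bar\theta_t|\le\frac1{\Lambda_t}\Bigg(\log\frac{2N}\delta+\frac12\sum_{i=1}^t\lambda_i^2\sum_a\frac{\big(Y_i(a)-\hat f_{i-1}(a,X_i)\big)^2}{\pi^j(a\mid X_i)}\Bigg).$$

*(b) In the population framework, suppose that the $\lambda_t$ are nonrandom and that $\hat f_t=f$ is fixed, with $B<\infty$. With probability at least $1-\delta$, for all $t\ge1$ simultaneously,*

$$|\hat\theta_t-\theta_0|\le\frac1{\Lambda_t}\Bigg(\log\frac{2N}\delta+\frac12\min_jU(\pi^j,f)\sum_{i=1}^t\lambda_i^2e^{\lambda_iB}\Bigg).$$

The proof is in Appendix C. With $f=0$ and a constant $\lambda$, part (b) is exactly (1) for the best candidate, except that $2/\delta$ becomes $2N/\delta$. This holds for every $\lambda$, every sample size, and every law with finite variances.

In part (a), a constant $\lambda$ makes $\bar\theta_t$ the sample ATE. No condition is imposed on the outcomes.

## 4 Sequential Hypothesis Testing with HARP

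Theorem 1 requires no knowledge of the variances. To report an interval, however, we need an upper bound on them, because no nontrivial interval is valid over all laws with finite variance (Bahadur & Savage, 1956). A bound for the best candidate suffices.

**Corollary 1 (Confidence Sequence).** *In the setting of Theorem 1(b), suppose that $\min_jU(\pi^j,f)\le v$ for a known $v>0$. Let $\ell=\log(2N/\delta)$, and take $\lambda_t=\lambda=\sqrt{2\ell/(vT)}$ for a planned sample size $T$. Put*

$$r_t=\frac{\ell}{\lambda t}+\frac{\lambda e^{\lambda B}v}{2},\qquad\text{so that}\qquad r_T=\frac{1+e^{\lambda B}}2\sqrt{\frac{2v\ell}{T}} .$$

*With probability at least $1-\delta$, we have $|\hat\theta_t-\theta_0|\le r_t$ for all $t$. The test that rejects $\theta_0=\mu$ as soon as $|\hat\theta_t-\mu|>r_t$ has Type I error at most $\delta$. If $|\theta_0-\mu|>2r_T$, it rejects by period $T$ with probability at least $1-\delta$.*

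All three claims follow from Theorem 1(b) and the triangle inequality. The boundary does not involve the range of the outcomes or their kurtosis.

## 5 Minimum Sample Size

We now ask what any procedure can achieve when the benchmark allocations are not restricted to a factor of two.

### 5.1 Minimax Formulation

Let $\mathcal W$ be a nonempty set of probability vectors on $\{1,\dots,K\}$ with positive entries. It may express clipping or ethical limits on the benchmark. Define

$$\bar w_a=\sup_{w\in\mathcal W}w_a,\qquad \Gamma=\sup_{w\in\mathcal W}\sum_a\max\Big\{w_a,\frac{\bar w_a}2\Big\},\qquad Z=\sum_a\bar w_a .$$

Then $1\le\Gamma\le Z$.

Let $\Pi$ be a class of policies with values in $\mathcal W$, and let $\mathcal F$ be a class of functions from $\mathcal X$ to $[-1,1]$. For $v>0$, the model $\mathcal P(\Pi,\mathcal F,v)$ consists of all laws such that

$$f^*(a,\cdot)\in\mathcal F\ \text{ for every }a,\qquad V(\pi)\le v\ \text{ for some }\pi\in\Pi .$$

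The experimenter knows the model, but not which policy achieves the bound. We write $\mathcal P_S$ for the model with $\mathcal X=\{1,\dots,S\}$, $\Pi=\mathcal W^S$, and $\mathcal F=[-1,1]^S$.

For a model $\mathcal P$, let $r^*$ be the infimum of all $r$ for which some procedure with $T$ subjects satisfies

$$\sup_{P\in\mathcal P}\mathbb P_P\big(|\hat\theta-\theta_0|>r\big)\le\delta .$$

The procedure may use any assignment probabilities. Define

$$\mathcal R(\mathcal P)=\frac{T\,(r^*)^2}{2vL},$$

and define $\mathcal R^{\mathrm{na}}(\mathcal P)$ in the same way for non-adaptive procedures. To first order as $\delta\to0$, a Gaussian calculation based on the efficiency bound prescribes $2vL/r^2$ subjects for accuracy $r$. Thus $\mathcal R$ is the factor by which that sample size must be multiplied.

In all limits below, $K$, $\mathcal W$, and $v$ are fixed, while $L\to\infty$ and $L/T\to0$.

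### 5.2 Upper and Lower Bounds

**Theorem 2 (Upper Bound).** *Let $\mathcal P=\mathcal P(\Pi,\mathcal F,v)$, where $\mathcal X$, $\Pi$, and $\mathcal F$ may depend on $T$. Suppose that, for every fixed $\eta>0$, the classes $\Pi$ and $\mathcal F$ have $\eta$-nets in the supremum norm whose log-cardinalities are $\mathrm o(L)$. Then*

$$\limsup\mathcal R(\mathcal P)\le\Gamma,\qquad\limsup\mathcal R^{\mathrm{na}}(\mathcal P)\le Z .$$

The proof is in Appendix D. The procedure fits $f$ on a vanishing fraction of the subjects and then runs HARP. The entropy condition holds for any fixed totally bounded classes, including Hölder balls on $[0,1]^d$ of any positive smoothness. It also holds for $\mathcal P_S$ when $S=\mathrm o(L)$. No assumption is made on the covariate distribution.

**Theorem 3 (Lower Bound).** *For every $\varepsilon>0$, there is an $S_0$ such that, along any sequence with $S\ge S_0$,*

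$$\liminf\mathcal R(\mathcal P_S)\ge\Gamma-\varepsilon .$$

*If $\Gamma=1$, one may take $S_0=1$. Moreover, $\liminf\mathcal R^{\mathrm{na}}(\mathcal P_S)\ge Z$ for all $S\ge1$.*

The proof is in Appendix E. It uses only the sign of the estimator, so it also applies to tests between $\theta_0\le-r$ and $\theta_0\ge r$ with at most $T$ subjects.

**Corollary 2 (Exact Constant and Threshold).** *If $S\to\infty$ and $S=\mathrm o(L)$, then*

$$\mathcal R(\mathcal P_S)\to\Gamma,\qquad\mathcal R^{\mathrm{na}}(\mathcal P_S)\to Z .$$

*In particular, $\mathcal R(\mathcal P_S)\to1$ if and only if $w_a\le2w'_a$ for all $w,w'\in\mathcal W$ and all $a$.*

The last statement holds because $\sum_a\max\{w_a,\bar w_a/2\}=1$ exactly when $w_a\ge\bar w_a/2$ for every $a$.

### 5.3 Interpretation

For two actions with probabilities in $[\gamma,1-\gamma]$, where $0<\gamma\le1/2$, we obtain

$$\Gamma=\max\Big\{1,\frac{3(1-\gamma)}2\Big\},\qquad Z=2(1-\gamma).$$

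Table 1: Limiting sample-size factors in Corollary 2.

| Benchmark allocations | Adaptive ($\Gamma$) | Non-adaptive ($Z$) |
|---|---|---|
| Two actions, up to 2:1 | $1$ | $4/3$ |
| Two actions, up to 3:1 | $9/8$ | $3/2$ |
| Two actions, up to 9:1 | $27/20$ | $9/5$ |
| $K$ actions, each at least $1/(K+1)$ | $1$ | $2K/(K+1)$ |

**Remark 2 (Origin of the Factor of Two).** A small shift $\Delta$ in the mean of visible noise with variance $\sigma^2$ costs about $\Delta^2/(2\sigma^2)$ in log-likelihood per observation. Producing the same shift and variance through rare outcomes that never appear costs about $\Delta^2/\sigma^2$, which is twice as much. An action that looks noiseless therefore still needs half of the largest share that it could deserve. This explains the term $\bar w_a/2$ in $\Gamma$.

**Remark 3 (Sharpness of Assumption 1).** For $c>2$, let $\mathcal W$ consist of the allocations $c:1$ and $1:c$. Then $\Gamma=3c/(2+2c)>1$. If any procedure satisfied the bound of Theorem 1(b) for all candidates within a factor of $c$, the argument of Appendix D would give $\limsup\mathcal R(\mathcal P_S)\le1$ for every fixed $S$. This contradicts Theorem 3.

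## 6 Conclusion

We proposed an adaptive design that inherits the finite-variance deviation bound of the best among $N$ policies, up to an additive $\log N$, provided that the policies lie within a factor of two of each other. We also found the exact first-order cost of a wider range when the variance bound is known, the confidence level is high, and the number of strata grows slowly.

We have not determined the constant for a fixed number of strata when $\Gamma>1$. In addition, the optimal choice of $\lambda$ uses $v$, and we make no claim that the same threshold holds when $v$ is unknown.

## A Preliminaries

**Proposition 1 (Ville, 1939).** If $(E_t)$ is a nonnegative supermartingale with $E_0=1$, then $\mathbb P(\sup_tE_t\ge1/\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

**Proposition 2 (Median of Means; see Lugosi & Mendelson, 2019).** There is an absolute constant $C$ with the following property. For $\alpha\le1/2$ and $n\ge C\log(1/\alpha)$, the median-of-means estimator with $\lceil8\log(1/\alpha)\rceil$ blocks, applied to $n$ i.i.d. variables of variance $\sigma^2$, has error at most $C\sigma\sqrt{\log(1/\alpha)/n}$ with probability at least $1-\alpha$.

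## B Proof of Lemma 1

*Proof.* The condition on the means gives $m\le1$. If $m=1$, both variables equal $1$ almost surely, and we may replace $m$ by $3/4$. Hence we assume $m<1$, so that $\xi^\pm\le2m<2$.

The case $y=0$ is trivial. Exchanging the two variables if necessary, let $y=-u$ with $u>0$. Write $\xi=\xi^+$, $\mu=\mathbb E[\xi]$, and $\mu'=\mathbb E[\xi^-]=2-\mu$.

**Step 1: Reduction.** For nonzero $z\ge-1$, the function

$$s\mapsto\frac1{\varphi_s(z)}=\frac{s}{(1+z)s+z^2/2}$$

is concave. By Jensen's inequality, $\mathbb E[1/\varphi_{\xi^-}(u)]\le1/\varphi_{\mu'}(u)$. It remains to prove

$$\mathbb E\big[1/\varphi_\xi(-u)\big]\le\varphi_{\mu'}(u).\tag{2}$$

**Step 2: The case $u\le1$.** The same concavity bounds the left side of (2) by $1/\varphi_\mu(-u)$. Expanding the product and using $\mu+\mu'=2$ gives

$$\varphi_\mu(-u)\,\varphi_{\mu'}(u)=1+\frac{u^2\,(1-\mu+u/2)^2}{\mu\mu'}\ge1 .$$

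This proves (2) for $u\le1$.

**Step 3: Two moment bounds.** Because $\mu'\ge m$, we have $\mu\le2-m$. From $(\xi-m)(2m-\xi)\ge0$,

$$\mathbb E[\xi^2]\le3m\mu-2m^2\le6m-5m^2\le\frac95.\tag{3}$$

The function $s^2/(2-s)=4/(2-s)-2-s$ is convex and increasing on $(0,2)$. On $[m,2m]$, it lies below its secant line

$$l(s)=\frac4{2-m}+\frac{4(s-m)}{(2-m)(2-2m)}-2-s,$$

which is increasing. Therefore

$$\mathbb E\Bigg[\frac{\xi^2}{2-\xi}\Bigg]\le l(\mu)\le l(2-m)=\frac8{2-m}-4+m\le5.\tag{4}$$

**Step 4: The case $u>1$.** Put

$$d=u^2-2(u-1)\xi=(2-u)^2+2(u-1)(2-\xi)>0,\qquad I=\mathbb E[\xi^2/d].$$

Since $1/\varphi_\xi(-u)=2\xi/d$, we have

$$\frac{u^2}2\,\mathbb E\Bigg[\frac1{\varphi_\xi(-u)}\Bigg]=\mu+2(u-1)I .$$

On the other hand, the inequality $u^4/(4\mu')\ge u^2-\mu'$ gives

$$\frac{u^2}2\,\varphi_{\mu'}(u)\ge\frac{u^2(1+u)}2+u^2-\mu'=\mu+\frac{(u-1)(u+2)^2}2 .$$

Thus (2) follows once we show that $(u+2)^2/I\ge4$.

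By the Cauchy–Schwarz inequality, (3), and (4),

$$I^2\le\frac95\,\mathbb E\Bigg[\frac{\xi^2}{d^2}\Bigg],\qquad I^2\le5\,\mathbb E\Bigg[\frac{\xi^2(2-\xi)}{d^2}\Bigg].$$

Using the second expression for $d$, we obtain

$$I=(2-u)^2\,\mathbb E\Bigg[\frac{\xi^2}{d^2}\Bigg]+2(u-1)\,\mathbb E\Bigg[\frac{\xi^2(2-\xi)}{d^2}\Bigg]\ge I^2\Big(\frac59(2-u)^2+\frac25(u-1)\Big).$$

Consequently,

$$\frac{(u+2)^2}{I}\ge\frac59(4-u^2)^2+\frac25(u^3+3u^2-4).$$

We have $u^3\ge\frac94u^2-\frac{27}{16}$, because the difference equals $(u-\frac32)^2(u+\frac34)$. With $z=4-u^2$, the right side above is therefore at least

$$\frac59z^2-\frac{21}{10}z+\frac{49}8\ \ge\ \frac{49}8-\frac9{20}\Big(\frac{21}{10}\Big)^2=4.1405>4 .\qquad\square$$

## C Proof of Theorem 1

*Proof.* **Step 1: A pathwise inequality.** Suppose inductively that all $M^\pm_{j,t-1}$ are positive. Let $\xi^\pm$ equal $s_{j,t}$ with probability $\omega^\pm_{j,t}$. By Assumption 1, these variables lie in $[m,2m]$ for $m=\min_js_{j,t}$. By the definition of $\pi_t$, their means sum to $2$.

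All weights are positive, so Lemma 1 shows that every $s_{j,t}$ is less than $2$. Hence all $M^\pm_{j,t}$ are positive. The lemma also gives

$$\frac{H^+_{t-1}H^-_{t-1}}{H^+_tH^-_t}=\Bigg(\sum_j\frac{\omega^+_{j,t}}{\varphi_{s_{j,t}}(\lambda_tR_t)}\Bigg)\Bigg(\sum_j\frac{\omega^-_{j,t}}{\varphi_{s_{j,t}}(-\lambda_tR_t)}\Bigg)\le1 .$$

Since $H_0^\pm=1$, we get $H_t^+H_t^-\ge1$. Moreover, $H_t^\pm\le NM^\pm_{j,t}$ for every $j$. Therefore, for both signs and all $j$ and $t$,

$$\pm\Bigg(\Lambda_t\hat\theta_t-\sum_{i\le t}\lambda_ig_i\Bigg)=\pm\frac12\log\frac{H_t^+}{H_t^-}\le\log H_t^\pm\le\log N+\log M^\pm_{j,t}.\tag{5}$$

**Step 2: Averaging over the action.** Fix $j$, and write

$$e_t(a)=Y_t(a)-\hat f_{t-1}(a,X_t),\qquad e_t=\sum_ae_t(a),\qquad q_t=\sum_a\frac{e_t(a)^2}{\pi^j(a\mid X_t)}.$$

Condition on $\Omega_{t-1}$ and on the covariate and potential outcomes of subject $t$. Suppressing $X_t$, the conditional mean of $\varphi_{s_{j,t}}(\pm\lambda_tR_t)$ is

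$$\sum_a\pi_t(a)\Bigg(1\pm\frac{\lambda_te_t(a)}{\pi_t(a)}+\frac{\lambda_t^2e_t(a)^2}{2\pi_t(a)\pi^j(a)}\Bigg)=1\pm\lambda_te_t+\frac{\lambda_t^2q_t}2.\tag{6}$$

This quantity does not depend on the policy $\pi_t$ that is actually used.

**Step 3: Part (a).** By (6) and $1+z\le e^z$, each of the two processes

$$M^\pm_{j,t}\exp\Bigg(\mp\sum_{i\le t}\lambda_ie_i-\frac12\sum_{i\le t}\lambda_i^2q_i\Bigg)$$

is a nonnegative supermartingale starting at $1$. By Proposition 1, with probability at least $1-\delta$, both remain below $2/\delta$ at all times. Substituting this into (5) and using $g_i+e_i=\sum_aY_i(a)$ proves (a).

**Step 4: Part (b).** Let $j$ minimize $U(\pi^j,f)$, and call the minimum $U$. Let $G_t$ and $D_t$ be the values of $G$ and $D$ for subject $t$. Then $|G_t|\le B$, $\mathbb E[G_t]=0$, and $\mathbb E[e_t\mid X_t]=D_t$.

Write $\lambda=\lambda_t$. For $|z|\le\lambda B$, we have $e^z\le1+z+e^{\lambda B}z^2/2$ and $|e^z-1|\le e^{\lambda B}|z|$. Hence, by (6),

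$$\begin{aligned}
\mathbb E\big[e^{\pm\lambda G_t}\varphi_{s_{j,t}}(\pm\lambda R_t)\mid\Omega_{t-1}\big]
&=\mathbb E\Big[e^{\pm\lambda G_t}\Big(1\pm\lambda D_t+\frac{\lambda^2q_t}2\Big)\Big]\\
&\le1\pm\lambda\,\mathbb E[D]+\frac{\lambda^2e^{\lambda B}}2\,\mathbb E\big[G_t^2+2|G_tD_t|+q_t\big]\\
&\le\exp\Big(\pm\lambda\,\mathbb E[D]+\frac{\lambda^2e^{\lambda B}U}2\Big).
\end{aligned}$$

Because $g_t-\theta_0=G_t-\mathbb E[D]$, the processes

$$M^\pm_{j,t}\exp\Bigg(\pm\sum_{i\le t}\lambda_i(g_i-\theta_0)-\frac U2\sum_{i\le t}\lambda_i^2e^{\lambda_iB}\Bigg)$$

are nonnegative supermartingales starting at $1$. Proposition 1 and (5) now prove (b). $\square$

## D Proof of Theorem 2

*Proof.* Fix $\eta\in(0,1)$, and let $w_0=\min_a\bar w_a>0$. The constants $C_1$ and $C_2$ below depend only on $K$, $\mathcal W$, and $v$.

**Step 1: Candidates.** For $w\in\mathcal W$, put $u_a=\max\{w_a,\bar w_a/2\}$. Then $u_a\le\bar w_a$ and $\sum_au_a\le\Gamma\le Z$. Define

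$$\kappa=\frac{\Gamma-\sum_au_a}{Z-\sum_au_a}\in[0,1],\qquad\tilde w_a=\frac{u_a+\kappa(\bar w_a-u_a)}\Gamma,$$

with $\kappa=0$ if its denominator vanishes. The vector $\tilde w$ is a probability vector, and

$$\frac{\max\{w_a,\bar w_a/2\}}\Gamma\le\tilde w_a\le\frac{\bar w_a}\Gamma.\tag{7}$$

Take an $\eta$-net $\pi^1,\dots,\pi^N$ in $\Pi$ with $\log N=\mathrm o(L)$, and apply this map at every $x$. By (7), the resulting policies $\tilde\pi^j$ satisfy Assumption 1 and are bounded below by $w_0/(2\Gamma)$.

Let $P\in\mathcal P$, and choose $\pi\in\Pi$ with $V(\pi)\le v$. For some $j$, we have pointwise

$$\pi\le\pi^j+\eta\le\Gamma(1+2\eta/w_0)\,\tilde\pi^j .$$

Hence

$$V(\tilde\pi^j)\le\Gamma(1+2\eta/w_0)\,v.\tag{8}$$

**Step 2: Regression.** Begin the experiment by assigning $n=\lceil\sqrt{TL}\rceil$ subjects to each action. Let $\mathcal F_\eta\subset\mathcal F$ be an $\eta$-net with $\log|\mathcal F_\eta|=\mathrm o(L)$. For each $a$ and each $h\in\mathcal F_\eta$, estimate

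$$\mathbb E\big[h(X)^2-2h(X)Y(a)\big]=\|h-f^*(a,\cdot)\|^2-\|f^*(a,\cdot)\|^2$$

by Proposition 2 with $\alpha=\delta/(2K|\mathcal F_\eta|)$. Let $f(a,\cdot)$ minimize the estimate over $\mathcal F_\eta$.

Since $\mathbb E[Y(a)^2]\le1+v$, the variables being averaged have variance at most $2+8(1+v)$. Also, $\log(1/\alpha)/n\to0$. Thus, for all large $T$ and all $P\in\mathcal P$, with probability at least $1-\delta/2$,

$$\|f(a,\cdot)-f^*(a,\cdot)\|\le2\eta\qquad\text{for every }a .$$

On this event, $\|D\|\le2K\eta$. Because $G=(\tau(X)-\theta_0)-(D-\mathbb E[D])$, we have

$$\mathbb E\big[G^2+2|GD|\big]\le(\|G\|+\|D\|)^2\le\Big(\sqrt{\mathrm{Var}(\tau(X))}+4K\eta\Big)^2 .$$

Replacing $f^*$ by $f$ increases the residual term of $U(\tilde\pi^j,\cdot)$ by at most $8K\Gamma\eta^2/w_0$. Together with (8), this gives

$$U(\tilde\pi^j,f)\le V(\tilde\pi^j)+C_1\eta\le\Gamma v+C_2\eta=:v_\eta .$$

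**Step 3: Estimation.** Run HARP on the remaining $T'=T-Kn=(1-\mathrm o(1))T$ subjects, with candidates $\tilde\pi^j$ and regression function $f$. Here $B\le2K$. Apply Corollary 1 conditionally on the first $Kn$ subjects, with $v_\eta$, $T'$, and $\delta/2$.

We have $\log(4N/\delta)=(1+\mathrm o(1))L$ and $\lambda\to0$. Therefore, uniformly over $\mathcal P$, the error is at most

$$(1+\mathrm o(1))\sqrt{2v_\eta L/T}$$

with probability at least $1-\delta$. Letting $\eta\downarrow0$ proves the first claim.

For the second claim, use the single candidate $\bar w/Z$. The procedure is then non-adaptive, and (8) is replaced by $V(\bar w/Z)\le Zv$. The remaining steps are the same, with $Z$ in place of $\Gamma$. $\square$

## E Proof of Theorem 3

*Proof.* The models $\mathcal P_S$ increase with $S$, so it suffices to consider one fixed $S$. Fix $\zeta\in(0,1/2)$, and put $\rho=(1-\zeta)L/T$. For each action $b$, choose $w^b\in\mathcal W$ with $w^b_b\ge(1-\zeta)\bar w_b$.

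**Step 1: The laws.** Fix $w\in\mathcal W$, and define

$$J=\{a:w_a\ge\bar w_a/2\},\qquad Z'=\sum_{b\notin J}\bar w_b,\qquad\Gamma_w=\sum_{a\in J}w_a+\frac{Z'}2 .$$

Then $\Gamma=\sup_w\Gamma_w$. Choose $c>0$ with $c^2\Gamma_w=(1-2\zeta)v$, and let $h=\sqrt{2\rho}$.

In all laws below, $X$ is uniform on $\{1,\dots,S\}$. Under the reference law $P_0$, the outcome $Y(a)$ equals $cw_a$ times an independent fair sign for $a\in J$, and it equals $0$ for $a\notin J$.

For each stratum $x$, each $b\notin J$, and each sign, the law $Q^\pm_{x,b}$ differs from $P_0$ in two ways:

- For $a\in J$, the sign has mean $\pm h$ in every stratum.
- In stratum $x$, the outcome $Y(b)$ equals $\pm c\bar w_b/h$ with probability $p_b=\rho SZ'/\bar w_b$, and equals $0$ otherwise.

If $J$ contains every action, omit the second change and the indices $x,b$ throughout. These laws are well defined for large $T$. Their targets are $\pm\Delta$, where

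$$\Delta=ch\sum_{a\in J}w_a+\frac{c\rho Z'}h=ch\,\Gamma_w .$$

**Step 2: Membership in the model.** Under $Q^\pm_{x,b}$, all conditional means are $\mathrm O(h)$. They lie in $[-1,1]$ for large $T$, and $\mathrm{Var}(\tau(X))\to0$. Consider the policy that uses $w^b$ in stratum $x$ and $w$ elsewhere. Its efficiency bound is at most

$$c^2\sum_{a\in J}w_a+\frac{c^2}S\sum_{a\in J}\frac{w_a^2}{w^b_a}+\frac{p_b\,c^2\bar w_b^2}{S\,h^2\,w^b_b}+\mathrm o(1)
\le\frac{c^2\Gamma_w}{1-\zeta}+\frac{c^2}S\sum_{a\in J}\frac{w_a^2}{w^b_a}+\mathrm o(1).$$

The first term on the right is strictly less than $v$. Thus, for $S$ large enough, all the alternatives belong to $\mathcal P_S$ for large $T$. If $J$ contains every action, the constant policy $w$ works with $S=1$. This is always the case when $\Gamma=1$.

**Step 3: Change of measure.** Consider any procedure. Let $n_J$ be the number of assignments to actions in $J$, and let $n_{x,b}$ be the number of assignments to $b$ in stratum $x$. Let $\Xi$ be the sum of the signs observed at actions in $J$.

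Under $P_0$, the variable $\Xi$ is the terminal value of a martingale with increments bounded by one. Hence $|\Xi|\le2\sqrt T$ with probability at least $3/4$.

Call a pair $(x,b)$ with $b\notin J$ *light* if

$$n_{x,b}\le(T-n_J)\frac{\bar w_b}{SZ'},\qquad\text{that is,}\qquad n_{x,b}\,p_b\le\rho\,(T-n_J).$$

The fractions $\bar w_b/(SZ')$ sum to one, so some pair is always light. Define

$$E^\pm_{x,b}=\big\{|\Xi|\le2\sqrt T,\ (x,b)\text{ is light},\ \pm\hat\theta\le0\big\}.$$

One of these at most $2SK$ events has probability at least $3/(8SK)$ under $P_0$. Call it $E$, and call the corresponding alternative $Q$.

The assignment probabilities cancel in the likelihood ratio. On the support of $P_0$, the log-likelihood ratio of $Q$ to $P_0$ is therefore

$$\frac{n_J}2\log(1-h^2)\pm\Xi\,\mathrm{artanh}(h)+n_{x,b}\log(1-p_b).$$

On $E$, this is at least

$$-(1+\mathrm o(1))\rho T-\mathrm O(\sqrt L)\ge-(1-\zeta/2)L$$

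for large $T$. Consequently, for large $T$,

$$\mathbb P_Q(E)\ge\frac3{8SK}\,e^{-(1-\zeta/2)L}>\delta .$$

On $E$, the error under $Q$ is at least $\Delta$. The procedure was arbitrary, so $r^*\ge\Delta$, and

$$\liminf\mathcal R(\mathcal P_S)\ge\frac{T\Delta^2}{2vL}=(1-\zeta)(1-2\zeta)\,\Gamma_w .$$

Choosing $\zeta$ small and $\Gamma_w$ close to $\Gamma$ proves the first claim.

**Step 4: Non-adaptive procedures.** Take $X$ constant. The law of the action counts $n_1,\dots,n_K$ does not depend on the outcome distributions. Hence some action $b$ satisfies $n_b\le T\bar w_b/Z$ with probability at least $1/K$, whatever those distributions are.

Now set $c^2=(1-\zeta)v\bar w_b$ and $h^2=2\rho Z/\bar w_b$. Let all outcomes other than $Y(b)$ be zero. Let $Y(b)$ equal $c$ times a sign whose mean is $0$ under $P_0$ and $\pm h$ under $Q^\pm$. Under $Q^\pm$, we have $V(w^b)\le c^2/w^b_b\le v$, so both alternatives belong to $\mathcal P_1$ for large $T$.

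Let $\Xi$ be the sum of the signs observed at $b$. By Chebyshev's inequality, for one choice of sign, the event

$$\big\{n_b\le T\bar w_b/Z,\ |\Xi|\le\sqrt{2KT},\ \pm\hat\theta\le0\big\}$$

has probability at least $1/(4K)$ under $P_0$. On this event, the log-likelihood ratio is again at least $-(1-\zeta/2)L$ for large $T$. As in Step 3, the minimax radius is at least $ch$. Thus

$$\liminf\mathcal R^{\mathrm{na}}(\mathcal P_S)\ge(1-\zeta)^2Z .$$

Letting $\zeta\downarrow0$ completes the proof. $\square$
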